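# When are equal doses at equal intervals optimal? Analytical results for intermittent antimicrobial treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antimicrobials are usually prescribed as equal doses at equal intervals. We ask whether this *standard regimen* is optimal among schedules with the same number of doses, when both the sizes and the times of the doses are free. We assume exponential microbial growth, linear pharmacokinetics, and a concave or sigmoidal kill curve.

We first treat general compartmental models. Suppose that the transfer function has no imaginary zeros, that the mean concentration exceeds the one at which kill per unit concentration is largest, and that the mean dosing interval is below a threshold. We prove that the standard regimen then kills more than every other cyclic regimen with the same mean dose and mean interval. The threshold is independent of the length of the cycle, and none of the three hypotheses can be dropped. For such models, with frequent dosing and a large target reduction, a loading dose followed by a standard regimen therefore minimizes the cumulative dose up to a bounded additive error.

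For the one-compartment oral model and a large target we obtain an exact result with no restriction on frequency. Every optimal course of three or more doses is in a standard steady state from its second dose to its last. This is special to short absorption paths. When the path to the infection has three compartments, we construct a sigmoidal kill curve for which an alternating regimen beats all standard ones.

## 1 Introduction

A prescription for an antimicrobial normally specifies a dose, an interval and a duration, and sometimes a loading dose. Dose selection then takes place within this small family of schedules. It is not evident that nothing is lost by this restriction. Genetic algorithms, applied to models with additional biological mechanisms, have produced uneven schedules which outperform even ones (Paterson et al. 2016; Hoyle et al. 2020). Even in the simplest models, the convex part of a sigmoidal kill curve rewards the grouping of doses.

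Katriel (2023) proved that, among all concentration profiles, a constant one achieves eradication with the least area under the concentration curve ($AUC$). For one-compartment kinetics he also found the best schedule consisting of a bolus and a constant infusion. He examined intermittent dosing through numerical examples, in which the loss of efficiency was appreciable, and left more complex pharmacokinetics open. This leads to our question:

> If the drug may be given only $N$ times, how large should the doses be, and when should they be given?

Related results cover parts of this question. Fernández et al. (2021) obtained equal doses for a one-compartment $E_{max}$ model, in an approximation which neglects carry-over between doses and thereby removes their timing from the problem. Massas and Margaliot (2026) showed that periodic dosing cannot beat constant infusion in a transit model with a concave effect.

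The closest mathematical work concerns optimal quadrature. Equal weights at equidistant nodes are optimal for periodic Sobolev classes (Motornyi 1974; Zhensykbaev 1977) and for classes defined by variation diminishing kernels (Nguyen Thi Thieu Hoa 1987), although not for all kernels (Oskolkov 1979). In our setting those theorems concern convex functionals of the concentration in a one-way chain of compartments. A peripheral compartment destroys the variation diminishing property, and a sigmoidal kill curve destroys the convexity.

Our results are as follows.

- **(i)** For a general linear compartmental model, with the mean concentration above an explicit level, the standard regimen is optimal for all sufficiently frequent dosing *if and only if* the transfer function has no imaginary zeros. The comparison is with all cycles, however long or irregular, and we bound the loss caused by irregularity from below (Section 3).
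- **(ii)** For such models, frequent dosing and a large target, this determines the least cumulative dose achieving eradication with $N$ doses, up to a bounded loading dose (Section 4).
- **(iii)** For the one-compartment oral model, a large target and every $N\ge3$, an optimal course gives each dose after the first when the concentration has fallen to one fixed level. Its maintenance doses and intervals are exactly equal (Section 5).
- **(iv)** If the shortest path to the infection has three compartments and there are no imaginary zeros, there is a sigmoidal kill curve for which alternation beats every standard regimen (Section 6).

## 2 The pharmacodynamic and pharmacokinetic model

The microbial population satisfies $B'=[r-k(C(t))]B$, where $r>0$ and $C(t)$ is the concentration at the infection site. We use the assumptions of Katriel (2023) on the kill curve, with slightly more smoothness.

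- **(A1)** $k$ is continuous and increasing on $[0,\infty)$, $k(0)=0$, and $k\in C^3(0,\infty)$.
- **(A2)** $k$ has a finite limit $k_{max}>r$ at infinity.
- **(A3)** For some $c_{infl}\ge0$, we have $k''>0$ on $(0,c_{infl})$ and $k''<0$ on $(c_{infl},\infty)$.

The concave case is $c_{infl}=0$. These assumptions hold throughout, and they imply $k'>0$ on $(0,\infty)$. We define $zMIC$ by $k(zMIC)=r$.

Eradication means that $\int_0^T[k(C)-r]\,dt\ge L$ for some $T$, where $L$ is $\ln 10$ times the target log-reduction. By Lemma 1 of Katriel (2023), the function $f_r(c)=(k(c)-r)/c$ has exactly one critical point $c_{opt}$, which is its global maximum. Put $\lambda_*=f_r(c_{opt})=k'(c_{opt})$. His ideal profile holds the concentration at $c_{opt}$, and its duration and area are
$$T_{opt}=\frac{L}{k(c_{opt})-r},\qquad AUC_{opt}=\frac L{\lambda_*}.$$

Since $(k-ck')'=-ck''$, the set where $k(c)>ck'(c)$ is an interval $(c_\dagger,\infty)$, and it contains $c_{opt}$. In the concave case $c_\dagger=0$. In the sigmoidal case $c_\dagger>c_{infl}$ is the maximizer of $k(c)/c$.

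Let $\varrho(z)=\min(z^2,|z|)$. For $\bar c$ in a compact subset of $(c_\dagger,\infty)$ there is $\kappa>0$ such that
$$k(\bar c)+k'(\bar c)(c-\bar c)-k(c)\ge\kappa\,\varrho(c-\bar c)\qquad(c\ge0).\tag{2.1}$$
Indeed, on $[c_{infl},\infty)$ the left side is strictly convex, with a nondegenerate minimum $0$ at $\bar c$. On $[0,c_{infl}]$ it is concave and positive at both ends.

A unit dose at time $0$ produces the concentration
$$h(t)=\mathbf v^{\mathsf T}e^{\mathbf At}\mathbf u\quad(t\ge0),\qquad h(t)=0\quad(t<0).$$
Here $\mathbf A$ is a stable matrix with nonnegative off-diagonal entries, $\mathbf u,\mathbf v\ge0$, and $h\not\equiv0$. Hence $h(t)>0$ for $t>0$. We choose the unit of dose so that $\int h=1$, which makes the cumulative dose equal to the $AUC$.

The transfer function $H(z)=\int_0^\infty h(t)e^{-zt}dt$ is rational, and
$$H(z)\sim\beta z^{-n}\quad(z\to\infty),\qquad\beta>0.$$
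The integer $n\ge1$ is the number of compartments on the shortest path from the dosing site to the infection site. We will use the condition

- **(P)** $H(i\omega)\neq0$ for all real $\omega$.

**Example.** Suppose that only one simple path leads from the dosing compartment to the infected one. By Cramer's rule, the zeros of $H$ are eigenvalues of the principal submatrix of $\mathbf A$ belonging to the compartments off this path. That submatrix is stable, so (P) holds. This covers the usual intravenous and oral models, with any number of peripheral, transit and effect compartments.

A *cyclic regimen* is a $T$-periodic measure $m=\sum_i a_i\delta_{t_i}$ with $N$ doses $a_i\ge0$ in each cycle, and intervals $\tau_i=t_{i+1}-t_i\ge0$. Its concentration is $C=h*m$. It is *standard* if all its doses are equal and all its intervals are equal. We use the following notation.

| Symbol | Description |
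|---|---|
| $D=\sum_{i=1}^Na_i$ | Cumulative dose, assumed positive |
| $a=D/N,\ \tau=T/N$ | Mean dose and mean interval |
| $\bar c=D/T$ | Mean concentration |
| $\Lambda[m]=\int_0^T[k(C)-r]dt$ | Net kill per cycle |
| $\Lambda(a,\tau)$ | Net kill per interval of the standard regimen |
| $b_n=\sum_{l\ne0}(2\pi l)^{-2n}$ | Constants: $b_1=\frac1{12},\ b_2=\frac1{720},\ b_3=\frac1{30240}$ |
| $\langle\cdot\rangle$ | Mean over a period |

## 3 Optimizing cyclic regimens: frequent dosing

**Problem 1.** Given $N$, $T$ and $D$, find the cyclic regimen with the largest net kill.

**Theorem 1.**

*(i) Assume (P), and let $I\subset(c_\dagger,\infty)$ be compact. There are $\tau_0,\kappa>0$, depending only on $h,k,I$, such that every cyclic regimen with $\bar c\in I$ and $\tau\le\tau_0$ satisfies*
$$\Lambda[m]\le N\Lambda(a,\tau)-\kappa\,\tau^{2n+1}\sum_{i=1}^N\Big[\varrho\Big(\frac{a_i}a-1\Big)+\varrho\Big(\frac{\tau_i}\tau-1\Big)\Big].$$
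*In this range the standard regimen is therefore the only solution of Problem 1, up to a shift in time.*

*(ii) Suppose either that (P) fails and $\bar c>c_\dagger$, or that $0<\bar c<c_\dagger$. Then there are cyclic regimens with mean concentration $\bar c$ and arbitrarily small $\tau$ for which $\Lambda[m]>N\Lambda(a,\tau)$.*

We point out three features of part (i).

- Only the *mean* interval is restricted. Competing regimens may include long drug holidays, clusters of doses, or very large doses.
- The constants do not depend on $N$, so a cycle may be as long as an entire treatment.
- The optimal pattern does not depend on the parameters. For a finite group of patients who all satisfy the hypotheses, the same regimen is best for each of them.

The proof bounds the kill by convex duality, using a test function built from the competing regimen. We first construct this function for the quadratic problem which arises as $\tau\to0$ (Lemmas 1 and 2). This step adapts the linear programming method of Cohn and Kumar (2007) to points with free weights. Lemma 3 then controls the nonlinear terms and the memory of the pharmacokinetics, uniformly in $N$.

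Until the proof of part (ii), we measure time in units of $\tau$ and doses in units of $a$. Thus $m$ has period $N$ and $\sum a_i=\sum\tau_i=N$. Put
$$m_0=\sum_{j\in\mathbb Z}\delta_j,\qquad d(m)=\sum_{i=1}^N[\varrho(a_i-1)+\varrho(\tau_i-1)].$$
Integrals of periodic objects are over $[0,N)$ unless limits are shown. We write $\hat G(\omega)=\int_{\mathbb R}Ge^{-i\omega t}dt$, and $\hat m(\omega)=N^{-1}\sum_{j=1}^N a_je^{-i\omega t_j}$ for $\omega\in(2\pi/N)\mathbb Z$. The letters $\kappa,K$ denote positive constants which may change from line to line, but never depend on $N$ or on the regimen.

**Lemma 1.** *There are even, nonnegative, compactly supported Lipschitz functions $\Psi,\Gamma$ and a number $\eta>0$, depending only on $n$, with the following properties.*

*(a) $\Psi>0$ on $[-1,1]$, $\Psi\in W^{n,\infty}(\mathbb R)$, and $\Psi\in W^{n+2,\infty}$ on each open half-line. Also $\Gamma(0)>0$, and $\Gamma=0$ outside $(-1,1)$.*

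*(b) For all real $\omega$,*
$$\sigma(\omega):=2\hat\Psi-\omega^{2n}\hat\Psi^2\ \ge\ \hat\Gamma+\frac{\eta}{1+\omega^2}.$$

*(c) For $\omega\in2\pi\mathbb Z\setminus\{0\}$, equality holds in (b), and $\hat\Psi=\omega^{-2n}$.*

*Proof.* Let $u(t)=(1-|t|)_+$ and $s(\omega)=\hat u(\omega)=4\sin^2(\omega/2)/\omega^2$. The identity $1/s=\omega^2\sum_l(\omega-2\pi l)^{-2}$ gives, for $|\omega|<2\pi$,
$$\frac1s=\sum_{j\ge0}\alpha_j\omega^{2j},\qquad\alpha_0=1,\quad\alpha_j=(2j-1)b_j\ \ (j\ge1).$$
Put $\Pi=\sum_{j<n}\alpha_j\omega^{2j}$.

*Step 1.* We construct an even Lipschitz function $\Gamma_1$, vanishing outside $(-1,1)$, with
$$\Gamma_1\ge\kappa u^3,\qquad\hat\Gamma_1=\omega^{-2n}(1-s\Pi).\tag{3.1}$$
For $n=1$, take $\Gamma_1=u^3/6$.

For $n\ge2$, let $F_\nu=u-\nu^{-1}\sin\nu u$. It satisfies $F_\nu''+\nu^2F_\nu=\nu^2u-\nu^2s(\nu)\delta_0$, so
$$\hat F_\nu=\frac{s(\omega)-s(\nu)}{1-\omega^2/\nu^2}.$$
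Define
$$\Gamma_1=-2\sum_{l\ge1}\partial_\nu\big(\nu^{1-2n}F_\nu\big)\Big|_{\nu=2\pi l}.$$
Since $s$ has double zeros at $2\pi l$, expansion in powers of $\omega$ gives $\hat\Gamma_1=s\sum_{j\ge n}\alpha_j\omega^{2j-2n}$ near $0$. This is the identity in (3.1), and it extends to all $\omega$ because both sides are entire.

With $v=\nu u$ we have
$$-\partial_\nu(\nu^{1-2n}F_\nu)=\nu^{-2n-1}\big[(2n-3)(v-\sin v)+(2v+v\cos v-3\sin v)\big].$$
The last parenthesis is nonnegative for $v\ge0$, since $v-3\sin v/(2+\cos v)$ has derivative $(1-\cos v)^2/(2+\cos v)^2$. Thus every term in $\Gamma_1$ is nonnegative, and the term $l=1$ is at least $\kappa u^3$.

*Step 2.* For an integer $w\ge2$, let $\Psi$ be the $n$-fold convolution power of $(w-|t|)_+^3/(6w^2)$. Then
$$\hat\Psi=\omega^{-2n}(1-\zeta),\qquad\zeta=1-(1-s(w\omega))^n\in[0,1],$$
and $\sigma=\omega^{-2n}(1-\zeta^2)$. The distribution $\Psi^{(2n)}$ is $(-1)^n\delta_0$ plus a Lipschitz function, so $\Psi$ satisfies (a).

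We claim that, for large $w$,
$$\sigma\ge\hat\Gamma_1+\frac{\alpha_{n-1}}2\,\frac{s}{1+\omega^2}.\tag{3.2}$$
This is equivalent to
$$\zeta^2\le Z:=s\Big[\Pi-\frac{\alpha_{n-1}}2\frac{\omega^{2n}}{1+\omega^2}\Big].$$
We have $Z\ge s/2$. Since $\hat\Gamma_1$ is bounded, we also have $Z\ge1-K_1\omega^{2n}$. Moreover $\zeta\le1-\kappa_1\min((w\omega)^{2n},1)$. The constants $K_1,\kappa_1>0$ do not depend on $w$. Fix $\omega_0>0$ with $K_1\omega_0^{2n}\le\kappa_1$.

For $|\omega|\le\omega_0$ we get $\zeta^2\le\zeta\le Z$ as soon as $\kappa_1w^{2n}\ge K_1$. For $|\omega|\ge\omega_0$, use $s(w\omega)\le s(\omega)$ and $s(w\omega)\le4/(w\omega_0)^2$. These give $\zeta^2\le n^2s(w\omega)^2\le s/2$ for large $w$. This proves (3.2).

*Step 3.* Let $\kappa_0=1/(4\sinh^2\frac12)$ and $\Gamma_2=\kappa_0(\sinh u-u)$. Then $\Gamma_2-\Gamma_2''=\delta_0-\kappa_0u$, that is,
$$\frac1{1+\omega^2}=\hat\Gamma_2+\frac{\kappa_0s}{1+\omega^2}.$$
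Choose $\eta>0$ so that $\eta\Gamma_2\le\Gamma_1/2$ and $\eta\kappa_0\le\alpha_{n-1}/2$, and put $\Gamma=\Gamma_1-\eta\Gamma_2$. Then (b) follows from (3.2). Part (c) holds because $s=\zeta=0$ on $2\pi\mathbb Z\setminus\{0\}$. ∎

The test function has to be bounded, so we truncate large doses. Given $M\ge1$, consider each cell $[j,j+1)$ whose mass exceeds $M$, and reduce its doses proportionally to total mass $M$. Call the resulting measure $m'=\sum a_i'\delta_{t_i}$, and let $\Delta=N-\sum a_i'$ be the mass removed. Since $\varrho$ is 2-Lipschitz,
$$d(m)\le d(m')+2\Delta.\tag{3.3}$$
With $G_0=(-\partial)^n\Psi$, define
$$J_0(m)=\int(\Psi*m')\,(dm-dt)-\frac12\int(G_0*m')^2dt.$$

**Lemma 2.** *There is $M$, depending only on $n$, such that $J_0(m)\ge J_0(m_0)+\kappa\,d(m')+\Delta$.*

*Proof.* By Parseval's identity and $\hat m'(0)=1-\Delta/N$,
$$2J_0(m)\ge2\int(\Psi*m')\,d(m-m')-2\hat\Psi(0)\Delta+N\sum_{\omega\ne0}\sigma|\hat m'|^2.$$
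The first term is at least $2M\Delta\min_{[-1,1]}\Psi$. Let $E(t)=e^{-t}1_{t>0}$. By Lemma 1(b), the last term is at least
$$\int(\Gamma*m')\,dm'+\eta\int(E*m')^2dt-N(\hat\Gamma(0)+\eta).$$
Since $\Gamma\ge0$,
$$\int(\Gamma*m')\,dm'\ge\Gamma(0)\sum a_i'^2=\Gamma(0)\Big[N-2\Delta+\sum(a_i'-1)^2\Big].$$

Let $A_i$ be the integral of $E*m'$ over $(t_i,t_{i+1})$, so that $\sum A_i=N-\Delta$. Put $\vartheta(t)=2\tanh(t/2)$. On this interval $E*m'$ is a multiple of $e^{-t}$, so the integral of its square is
$$\frac{A_i^2}{\vartheta(\tau_i)}\ge\frac{2A_i}{\vartheta(1)}-\frac{\vartheta(\tau_i)}{\vartheta(1)^2},$$
with both sides read as $0$ if $\tau_i=0$. Since $\vartheta''<0$ on $(0,\infty)$, we have $\vartheta(t)\le\vartheta(1)+\vartheta'(1)(t-1)-\kappa\varrho(t-1)$ for $t\ge0$. Summing over $i$ gives
$$\int(E*m')^2dt\ge\frac{N-2\Delta}{\vartheta(1)}+\kappa\sum\varrho(\tau_i-1).$$

By Lemma 1(a) and (c), all these inequalities are equalities for $m_0$. Hence
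$$2J_0(m)-2J_0(m_0)\ge\kappa\,d(m')+\Big(2M\min_{[-1,1]}\Psi-K\Big)\Delta,$$
with $K$ independent of $M$. Take $M$ large. ∎

We fix this $M$. For a scalar or vector function $G$ which is $W^{2,\infty}$ on each open half-line, with a jump at $0$ allowed, put
$$\|G\|_*=\max_{j\le2}\ \operatorname*{ess\,sup}_{t\ne0}\,(1+|t|)^{3/2+j}|G^{(j)}(t)|.$$

**Lemma 3.** *Let $G$ take values in $\mathbb R^4$, and let $\phi:\mathbb R^4\to\mathbb R$ have finite $C^2$ norm. Then*
$$\Big|\int\phi(G*m')\,dt-\int\phi(G*m_0)\,dt\Big|\le K\|\phi\|_{C^2}\,\big(d(m')+\Delta\big),$$
*where $K$ depends only on a bound for $\|G\|_*$.*

*Proof.* Put $\epsilon_i=|a_i'-1|+|\tau_i-1|$, so that $\sum_{i=1}^N\varrho(\epsilon_i)\le4d(m')$. Define the maximal function
$$\epsilon_i^*=\sup_{J\ge0}\frac1{2J+1}\sum_{|j|\le J}\epsilon_{i+j}.$$
We use the Hardy–Littlewood inequality in the form
$$\#\{i:\epsilon_i^*>y\}\le\frac Ky\sum_{\epsilon_i>y/2}\epsilon_i,$$
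with indices taken in one period and $K$ absolute (see Stein 1970, Chapter I). Integrating against $2y\,dy$ over $(0,1)$ gives
$$\sum_{i=1}^N\min(\epsilon_i^*,1)^2\le Kd(m').\tag{3.4}$$
Call $i$ *good* if $\epsilon_i^*\le1/6$, and *bad* otherwise. By (3.4), at most $Kd(m')$ indices in a period are bad.

Fix $\xi\in(0,1)$. Let $U=\sum_jG(\xi-j)$ and
$$U_i=(G*m')(t_i+\xi\tau_i)=\sum_ja'_{i+j}G(\xi-j+e_{ij}),$$
where $e_{ij}=\xi(\tau_i-1)-(t_{i+j}-t_i-j)$. The linear part of $U_i-U$ is
$$Z_i=\sum_j\big[(a'_{i+j}-1)G(\xi-j)+e_{ij}G'(\xi-j)\big].$$
Since $\sum_{i=1}^Ne_{ij}=0$, we have $\sum_{i=1}^NZ_i=-\Delta U$. Since $|e_{ij}|\le\sum_{|l|\le|j|}\epsilon_{i+l}$, we also have
$$|Z_i|\le K\sum_j(1+|j|)^{-3/2}\epsilon_{i+j}\le K\epsilon_i^*.\tag{3.5}$$

More precisely,
$$e_{ij}=\begin{cases}\xi(\tau_i-1)+\sum_{l=j}^{-1}(\tau_{i+l}-1),&j\le0,\\[2pt]-(1-\xi)(\tau_i-1)-\sum_{l=1}^{j-1}(\tau_{i+l}-1),&j\ge1,\end{cases}$$
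so $|e_{ij}|\le3|\xi-j|\epsilon_i^*$. For good $i$ this is at most $|\xi-j|/2$, and the perturbed argument does not cross the jump of $G$. Taylor's formula then gives $|U_i-U-Z_i|\le K(\epsilon_i^*)^2$.

Put $R_i=\tau_i[\phi(U_i)-\phi(U)]-\nabla\phi(U)\cdot Z_i$. For good $i$, it follows that $|R_i|\le K\|\phi\|_{C^2}(\epsilon_i^*)^2$. For bad $i$, (3.5) and $\epsilon\le1+\varrho(\epsilon)$ give
$$|R_i|\le K\|\phi\|_{C^2}\Big[1+\sum_j(1+|j|)^{-3/2}\varrho(\epsilon_{i+j})\Big].$$
Hence $\sum_i|R_i|\le K\|\phi\|_{C^2}d(m')$. Finally,
$$\sum_{i=1}^N\tau_i\phi(U_i)-N\phi(U)=\sum_{i=1}^NR_i-\Delta\,\nabla\phi(U)\cdot U,$$
and integration over $\xi$ proves the lemma. ∎

*Proof of Theorem 1(i).* All limits are taken as $\tau\to0$, uniformly for $\bar c\in I$.

*Step 1: rescaling.* Write the concentration as $\bar c+\varepsilon x(t)$, with $\varepsilon=\bar c\beta\tau^n$. Then $\int x=0$, and for $\omega\ne0$,
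$$\hat x(\omega)=\frac{\hat m(\omega)}{p_\tau(i\omega)},\qquad p_\tau(z)=\frac{\beta\tau^n}{H(z/\tau)}.$$
For $y\ge-\bar c/\varepsilon$, define
$$V(y)=\frac{k(\bar c)+k'(\bar c)\varepsilon y-k(\bar c+\varepsilon y)}{|k''(\bar c)|\,\varepsilon^2}.$$
Then
$$\Lambda[m]=N\tau\,(k(\bar c)-r)-|k''(\bar c)|\,\varepsilon^2\tau\int V(x)\,dt.\tag{3.6}$$

We have $V\to y^2/2$ in $C^3$ on bounded sets, and $V(y)\ge\kappa\min(y^2,|y|/\varepsilon)$ by (2.1). Let $V^*(g)=\sup_y[gy-V(y)]$. For $g$ in a bounded set and $\tau$ small, the supremum is attained in a fixed bounded interval, on which $V$ is strictly convex. Thus $V^*\to g^2/2$ in $C^2$ on bounded sets. Likewise, for bounded $y$ and small $\tau$, we have $V(y)+V^*(V'(y))=yV'(y)$.

Let $\mathcal L$ be the operator with symbol $p_\tau(-i\omega)$. By (P) and partial fractions,
$$\mathcal L\psi=(-\partial)^n\psi+\sum_{j<n}q_j\tau^{n-j}(-\partial)^j\psi+\tau^nQ_\tau*\psi,\qquad Q_\tau(t)=\tau Q(\tau t).$$
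Here the $q_j$ are constants, and $Q$ is a decaying exponential polynomial on each half-line. In particular, $Q_\tau'$ is a multiple of $\delta_0$ plus an integrable function, with total variation $O(\tau)$. By Parseval's identity, every $N$-periodic $\psi\in W^{n,\infty}$ satisfies
$$\int x\,\mathcal L\psi\,dt=\int\psi\,(dm-dt).\tag{3.7}$$

*Step 2: adjusting the test function.* Let $X$ be the Banach space of 1-periodic functions of mean zero whose restrictions to $(0,1)$ belong to $C^2[0,1]$. Let $\mathcal I:X\to X$ give the primitive of mean zero. The formula for $\mathcal L$ shows that $\mathcal L(-\mathcal I)^n=\mathrm{Id}+O(\tau)$ on $X$. The same holds with time reversed.

Let $x_0\in X$ have Fourier coefficients $(2\pi il)^{-n}$, $l\ne0$. It is a multiple of a periodic Bernoulli polynomial, and $\langle x_0^2\rangle=b_n$. Let $x_\tau$ be the function $x$ belonging to $m_0$. Inverting the time-reversed operator by a Neumann series gives $x_\tau\to x_0$ in $X$.

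Hence $g_\tau=V'(x_\tau)\to x_0$ in $C^2[0,1]$. A second Neumann series gives $f_\tau\to x_0$ in $X$ with
$$\mathcal L(-\mathcal I)^nf_\tau=g_\tau-\langle g_\tau\rangle.$$

Choose $\chi\in C_c^\infty(-1,1)$ with $\chi*m_0=1$, and put
$$\Theta=\chi\cdot(-\mathcal I)^n(f_\tau-x_0),\qquad G_\tau=\mathcal L(\Psi+\Theta).$$
Lemma 1(c) gives $\Psi*m_0=\hat\Psi(0)+(-\mathcal I)^nx_0$. Therefore
$$G_\tau*m_0+\bar g=g_\tau,\qquad\bar g:=\langle g_\tau\rangle-p_\tau(0)\hat\Psi(0)\to0.\tag{3.8}$$

By construction $\|\Theta-\Theta'\|_*\to0$. We also have $\|G_\tau-G_0\|_*\to0$. For the differential terms of $\mathcal L$, this follows from Lemma 1(a) and the convergence of $f_\tau$. For the convolution term, the derivatives of order $j\le2$ are $O(\tau^{n+1})$ on bounded sets. For large $|t|$ they are bounded by
$$K\tau^{n+1+j}e^{-\kappa\tau|t|}\le K\tau^{n-1/2}|t|^{-3/2-j}.$$

*Step 3: duality.* Put $g=G_\tau*m'+\bar g$. The inequality $V(x)\ge gx-V^*(g)$ and (3.7) give
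$$\int V(x)\,dt\ge J(m):=\int\big((\Psi+\Theta)*m'\big)(dm-dt)-\int V^*(g)\,dt.$$
By (3.8), equality holds for $m_0$.

To compare $J$ with $J_0$, let $\delta=\tau+\|G_\tau-G_0\|_*+\|\Theta-\Theta'\|_*$, which tends to $0$. Define
$$G=\Big(G_0,\ \frac{G_\tau-G_0}\delta,\ \frac{\Theta-\Theta'}\delta,\ E\Big),$$
$$\phi(y)=\delta y_3(y_4-1)+\tfrac12y_1^2-V^*(y_1+\delta y_2+\bar g).$$
Since $m'=(1+\partial)(E*m')$, integration by parts gives
$$J(m)-J_0(m)=\int(\Theta*m')\,d(m-m')+\int\phi(G*m')\,dt.$$

Every cell has $m'$-mass at most $M$. So the first term is $o(1)\Delta$, and $G*m'$ takes values in a fixed ball. On any fixed ball $\phi\to0$ in $C^2$. We may therefore multiply $\phi$ by a fixed cutoff and apply Lemma 3. Together with Lemma 2, this yields
$$J(m)-J(m_0)\ge\kappa\,d(m')+\Delta-o(1)\big(d(m')+\Delta\big).$$
For small $\tau$, (3.3) now gives $\int V(x)-\int V(x_\tau)\ge\kappa\,d(m)$. Substitution in (3.6) completes the proof. ∎

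*Proof of Theorem 1(ii).* We return to the original units. Suppose first that $H(i\omega_0)=0$, with $\omega_0>0$, and that $\bar c>c_\dagger$. The infusion rate $u=\bar c(1+\frac12\cos\omega_0t)$ satisfies $h*u=\bar c$.

Let $T=2\pi/\omega_0$, $\tau=T/N$ and $p=2/(2n+1)$. Define $\theta$ by $\theta(0)=0$ and $\theta'=u^p/\langle u^p\rangle$. At time $t_j=\theta^{-1}(j\tau)$ give the dose $\tau u(t_j)/\theta'(t_j)$. Poisson summation gives $m=u\sum_le^{2\pi il\theta/\tau}$. The mean concentration differs from $\bar c$ by less than any power of $\tau$, and we rescale the doses to make it exactly $\bar c$.

Integrating by parts $n+1$ times gives
$$h*(ue^{i\nu\theta})=\beta u\,(i\nu\theta')^{-n}e^{i\nu\theta}+O(|\nu|^{-n-1}).$$
Hence $C-\bar c=\beta\tau^nu\,(\theta')^{-n}x_0(\theta/\tau)+O(\tau^{n+1})$. As $N\to\infty$, it follows that
$$\langle k(C)\rangle=k(\bar c)-\tfrac12|k''(\bar c)|\beta^2b_n\tau^{2n}\big(\langle u^p\rangle^{2n+1}+o(1)\big).$$
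The standard regimen obeys the same formula with $u\equiv\bar c$. Since $p<1$, Jensen's inequality gives $\langle u^p\rangle^{2n+1}<\bar c^{\,2}$, so the modulated regimen is better for large $N$.

Now suppose that $\bar c<c_\dagger$. Infuse at rate $c_\dagger$ during a fraction $\bar c/c_\dagger$ of a cycle, and give nothing during the rest. As the cycle lengthens, the mean kill rate tends to $\bar c\,k(c_\dagger)/c_\dagger>k(\bar c)$. Fix a long cycle and replace the infusion by $N$ equal doses spread evenly over the infusion phase. As $N\to\infty$ the concentration converges uniformly to that of the infusion, while the concentration of the standard regimen converges to $\bar c$. ∎

## 4 Application to eradication with a given number of doses

We now consider a finite course, given to a patient who initially has no drug in the body.

**Problem 2.** Given $L>0$ and $N$, choose doses $a_1,\dots,a_N\ge0$, times $t_i\ge0$ and a time $T$ so as to minimize $D=\sum a_i$, subject to
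$$\mathcal F:=\int_0^T[k(C)-r]\,dt\ge L,\qquad C(t)=\sum_ia_ih(t-t_i).$$

A single large dose is feasible. The bound $k(c)\le r/2+Kc$ gives $T\le2KD/r$ for any feasible course, so a minimum exists by compactness. We denote it by $D_N(L)$.

Similarly, let $a_*(\ell)$ be the least $a$ for which $\Lambda(a,\tau)\ge\ell$ for some $\tau$, and let $\tau_*(\ell)$ be a corresponding interval. Finding these is a problem in two variables.

**Theorem 2.** *Assume (P). There are $\ell_0,L_0,a_0>0$, depending only on $h,k,r$, such that the following hold whenever $\ell=L/N\le\ell_0$.*

*(i) $D_N(L)\ge Na_*(\ell)$.*

*(ii) If $L\ge L_0$, eradication is achieved by $N$ doses $a_*(\ell)$ at intervals $\tau_*(\ell)$, with $a_0$ added to the first dose. Thus $D_N(L)\le Na_*(\ell)+a_0$.*

*(iii) As $\ell\to0$,*
$$Na_*(\ell)=AUC_{opt}\Big[1+(\Omega+o(1))\Big(\frac{T_{opt}}N\Big)^{2n}\Big],\qquad\Omega=\frac{\beta^2b_n\,c_{opt}^2\,|k''(c_{opt})|}{2(k(c_{opt})-r)}.$$

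Apart from a bounded end effect, part (iii) gives the price of using separate doses. By part (i), no rearrangement of the doses can lower it.

**Example.** Let $k$ be a Hill function with exponent $\gamma$, and let $\alpha=k_{max}/r$. With $y=k/k_{max}$ we have $ck'=\gamma k(1-y)$ and $-ck''/k'=1-\gamma+2\gamma y$. At $c_{opt}$, the value of $y$ solves $\gamma y^2+(1-\gamma)y=1/\alpha$. Therefore
$$\Omega=\beta^2b_n\sqrt{\Big(\frac{\gamma-1}2\Big)^2+\frac\gamma\alpha}.$$
For intravenous dosing with elimination rate $\mu$, the relative excess is, to leading order, this square root times $(\mu\tau)^2/12$. For oral dosing with rates $\mu_1,\mu_2$, it is the square root times $(\mu_1\mu_2\tau^2)^2/720$.

*Proof of Theorem 2.* Let $W(c)=r+\lambda_*c-k(c)$. By (2.1), $W(c)\ge\kappa\varrho(c-c_{opt})$. Every cyclic regimen satisfies
$$\lambda_*D-\Lambda[m]=\int_0^TW(C)\,dt.\tag{4.1}$$
For standard regimens with $\bar c$ near $c_{opt}$, (3.6) and $x_\tau\to x_0$ give
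$$\lambda_*a-\Lambda(a,\tau)=\tau W(\bar c)+\tfrac12|k''(\bar c)|\,\bar c^{\,2}\beta^2b_n\tau^{2n+1}(1+o(1)).\tag{4.2}$$
Take $\bar c=c_{opt}$, and choose $\tau\sim\ell/(k(c_{opt})-r)=T_{opt}/N$ so that $\Lambda=\ell$. This gives the upper bound in (iii).

Now consider any cyclic regimen with $D\le Na_*(\ell)$ and $\Lambda[m]\ge N\ell$. By (4.1),
$$0\le\int_0^TW(C)\,dt\le o(1)N\ell\le o(1)k_{max}T.$$
Hence, uniformly over such regimens as $\ell\to0$,
$$\bar c\to c_{opt},\qquad D\sim N\ell/\lambda_*,\qquad\tau\sim T_{opt}/N.\tag{4.3}$$
Applying (4.3) and (4.2) to the best standard regimen gives the lower bound in (iii).

For (i), take a feasible course with $D\le Na_*(\ell)$. Replace any doses given at or after $T$ by zero doses at time $0$, and repeat the course with period $T$. Repetition only raises the concentration, so $\Lambda[m]\ge N\ell$. By (4.3), Theorem 1 applies when $\ell_0$ is small. It gives $\Lambda(D/N,\tau)\ge\ell$, and hence $D\ge Na_*(\ell)$.

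For (ii), let $C_s$ be the steady-state concentration of the best standard regimen. For small $\ell_0$ it lies in $[c_{opt}/2,2c_{opt}]$. On $[0,N\tau_*)$ the proposed course produces the concentration $C_s-Y+a_0h$, where $Y(t)=a_*\sum_{j\ge1}h(t+j\tau_*)$. We have $0\le Y\le C_s$ and
$$\int_0^\infty Y\,dt\le\frac{a_*}{\tau_*}\int_0^\infty t\,h(t)\,dt\le K.$$
Since $k(C_s)-k(C_s-Y)\le KY$, the kill lost through $Y$ is at most a fixed constant $K_2$.

Choose $T_1$ with $(T_1-1)[k(3c_{opt})-k(2c_{opt})]\ge K_2$, and then $a_0$ with $a_0h\ge3c_{opt}$ on $[1,T_1]$. If $L\ge L_0:=k_{max}T_1$, then $N\tau_*\ge T_1$, and the gain on $[1,T_1]$ covers the loss. ∎

## 5 Oral administration: the optimal course for any number of doses

In the one-compartment model with first-order absorption, $h$ is the convolution of $\mu_1e^{-\mu_1t}$ and $\mu_2e^{-\mu_2t}$. Equivalently,
$$(1+\mu_1^{-1}\partial)(1+\mu_2^{-1}\partial)\,C=\sum_ia_i\delta_{t_i}.\tag{5.1}$$
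The same equation describes an intravenous drug acting through an effect compartment. For this model we can describe the solutions of Problem 2 without assuming frequent dosing.

**Theorem 3.** *Assume (5.1). There is $L_1$, depending only on $h,k,r$, such that for all $L\ge L_1$ and $N\ge3$, every solution of Problem 2 consists of $N$ positive doses at times $0=t_1<\dots<t_N$, with the following properties.*

*(i) There is $q\in(zMIC,c_{opt})$ such that each dose after the first is given when the falling concentration reaches $q$.*

*(ii) The equation*
$$\Xi(A):=\int_{\{Ah>q\}}\big[k'(Ah(t))-f_r(q)\big]h(t)\,dt=0$$
*has exactly one solution $A>q/\max h$. Write $\{Ah>q\}=(s_1,s_2)$. For $2\le i\le N-1$, we have $t_{i+1}-t_i=s_2-s_1$, and $C(t_i+t)=Ah(s_1+t)$ for $0\le t\le s_2-s_1$. For $3\le i\le N-1$,*
$$a_i=A\int_{s_1}^{s_2}h\,dt.$$

*(iii) $a_1>A$. Thus the first dose exceeds the maintenance dose, and the first peak exceeds the maintenance peaks.*

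The entire maintenance phase is therefore determined by the single number $q$. It is exactly in steady state from the second dose to the last.

**Lemma 4.** *Let $q\in(zMIC,c_{opt})$ and $q/\max h<A<A'$. If $\Xi(A')\ge0$, then $\Xi(A)>0$.*

*Proof.* Put $S(z)=\int_{\{h>z\}}h\,dt$. The function $h$ is log-concave, so $h(t)1_{\{\ln h(t)>y\}}$ is log-concave in $(t,y)$. Marginals of log-concave functions are log-concave (Prékopa 1973). Hence $S(e^y)$ is log-concave, and $S(c/A)/S(c/A')$ is nonincreasing for $0<c<A'\max h$.

By Fubini's theorem,
$$\Xi(A)=\int_{[q,\infty)}S(c/A)\,d\nu(c),\qquad\nu=(k'(q)-f_r(q))\delta_q+k''(c)\,dc.$$
The atom is positive, since $k'(q)-f_r(q)=qf_r'(q)>0$. Let $c_1=\max(q,c_{infl})$. Then $\nu$ is positive on $[q,c_1]$ and has negative density beyond $c_1$. If $A\max h\le c_1$, the conclusion is immediate.

Otherwise let $\rho=S(c_1/A)/S(c_1/A')>0$. The function $S(c/A)-\rho S(c/A')$ is nonnegative up to $c_1$ and nonpositive beyond it. It is negative between $A\max h$ and $A'\max h$. Integration against $\nu$ gives $\Xi(A)>\rho\,\Xi(A')\ge0$. ∎

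*Proof of Theorem 3.* A solution maximizes $\mathcal F$ among courses with the same cumulative dose, since a better course could be scaled down. Merge simultaneous doses and discard zero doses, leaving $N'\le N$. All of them precede $T$. Also $t_1=0$, since otherwise an earlier start would increase $\mathcal F$.

*Step 1: at least three doses are used.* Let $\mu=\min(\mu_1,\mu_2)$. As $L\to\infty$, we have $D\ge L/\lambda_*\to\infty$. With at most two doses, $C$ exceeds $zMIC$ for a time at most $(2+o(1))\mu^{-1}\ln D$. Hence
$$\mathcal F\le(2+o(1))(k_{max}-r)\mu^{-1}\ln D.$$
Three doses $D/3$, each followed by an interval $0.9\,\mu^{-1}\ln D$, achieve the same expression with $2.7$ in place of $2$. Thus $N'\ge3$ for $L\ge L_1$, with $L_1$ independent of $N$.

*Step 2: stationarity.* Define
$$\Phi(s)=\int_s^Tk'(C(t))\,h(t-s)\,dt.$$
Varying the doses, their times and $T$ gives a number $\lambda>0$ such that
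$$\Phi(t_i)=\lambda\ \ (i\ge1),\qquad\Phi'(t_i)=0\ \ (i\ge2),\qquad k(C(T))=r.$$
Differentiation is justified because $h$ is Lipschitz, $C>0$ on $(0,T]$, and $ck'(c)$ is bounded near $0$.

Call a solution of the homogeneous form of (5.1) *free*. On $t>t_i$, the functions $h(t-t_i)$ and $h'(t-t_i)$ span the free solutions, and their integrals are $1$ and $0$. Thus, for $i\ge2$ and every free $y$,
$$\int_{t_i}^Tk'(C)\,y\,dt=\lambda\int_{t_i}^\infty y\,dt.\tag{5.2}$$

For $t>t_i$, write $C=y+\sum_{j>i}a_jh(\cdot-t_j)$ with $y$ free. Applying (5.2) to $y'$ and using $\Phi'(t_j)=0$, we obtain
$$r-k(C(t_i))=\int_{t_i}^Tk'(C)C'\,dt=-\lambda C(t_i).$$
So $f_r(C(t_i))=\lambda$ for every $i\ge2$. Subtracting consecutive instances of (5.2) also gives, for $2\le i<N'$ and every free $y$,
$$\int_{t_i}^{t_{i+1}}[k'(C)-\lambda]\,y\,dt=0.\tag{5.3}$$

*Step 3: all troughs are equal.* Let $q\le c_{opt}\le q'$ be the roots of $f_r=\lambda$. Then $q>zMIC$ and $k'(q)\ge\lambda\ge k'(q')$. By (A3), there is $c_\lambda\in[q,q']$ with $k'>\lambda$ on $(q,c_\lambda)$ and $k'<\lambda$ on $(c_\lambda,\infty)$.

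At a critical point of a positive free solution we have $y''=-\mu_1\mu_2y<0$. So on $[t_i,t_{i+1}]$, for $2\le i<N'$, the concentration has at most one critical point, which is a maximum. In particular it exceeds $q$ in the interior.

Suppose that one of the endpoint values were at least $c_\lambda$. Then $k'(C)-\lambda$ would change sign at most once on the interval, and would vanish at only finitely many points. Some free solution has the same sign pattern, and this contradicts (5.3). Both endpoint values therefore equal $q$, and $q<q'$. Hence $q<c_{opt}$.

*Step 4: all maintenance intervals are identical.* On each of these intervals $C$ has an interior maximum. A free solution is determined by its value and derivative at one point. So $C$ is a translate of $A_ih$, restricted to $\{A_ih\ge q\}$, for some $A_i>q/\max h$.

Taking $y=C$ in (5.3) gives $\Xi(A_i)=0$. By Lemma 4 this equation has only one root $A$. Integrating (5.1) over $(t_{i-1},t_i]$ then gives the stated formula for $a_i$, for $3\le i<N'$.

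*Step 5: all $N$ doses are used.* On $(0,T)$ we have $(1-\mu_1^{-1}\partial)(1-\mu_2^{-1}\partial)\Phi=k'(C)$. Hence
$$\Phi''(t_2)=\mu_1\mu_2\,(k'(q)-\lambda)>0,$$
and $\Phi(s)>\lambda$ for $s\ne t_2$ near $t_2$. If $N'<N$, moving a small amount of drug to such a time would increase $\mathcal F$. Thus $N'=N$.

*Step 6: the first dose.* From $\Phi(0)=\lambda$ and (5.2), with $i=2$ and $y=h$,
$$\int_0^{t_2}[k'(C)-\lambda]\,C\,dt=0.$$
Let $t'\le t_2$ be the first time at which $C=q$. The contribution of $[0,t']$ to this integral is $\int_0^q(k'(c)-\lambda)\,v(c)\,dc$, where $v=C/C'$ is regarded as a function of the concentration. By log-concavity, $v$ increases from $0$. Moreover, for $c<q$,
$$\int_c^q(k'-\lambda)=r+\lambda c-k(c)>0.$$
By Fubini's theorem, this contribution is positive. Consequently $t_2>t'$, so the concentration is falling just before $t_2$, and $\Xi(a_1)<0$. Lemma 4 now gives $a_1>A$. ∎

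## 6 A third compartment: alternating regimens can be better

Theorem 3 might suggest that the restriction to frequent dosing in Theorems 1 and 2 is only a feature of the proof. It is in fact needed as soon as $n=3$, for instance for an oral drug acting through an effect compartment.

**Theorem 4.** *Assume (P) and $n=3$. There are $k$ and $r$ satisfying (A1)–(A3), a number $K_0>0$, and a cyclic regimen $m$ with two doses per cycle, such that*
$$\Lambda(a,\tau)\le a+K_0\quad\text{for all }a,\tau>0,\qquad\text{but}\qquad\Lambda[m]>D+2K_0.$$

With $\ell=\Lambda[m]/2$, it follows that $a_*(\ell)>D/2$. The alternating regimen thus needs less drug than any standard regimen with the same net kill per dose. Since the first inequality is affine, averaging over several standard regimens does not close the gap.

The idea is that, for $n=3$, it is slightly cheaper to move successive troughs in opposite directions than to move them together. A sigmoidal curve can exploit this by making two trough levels equally good.

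*Proof.* *Step 1: the limiting problem.* Let $b=b_3$. Consider the pattern of period $2$ with doses $1+\alpha$ and $1-\alpha$ at times $\xi$ and $1-\xi$. Let $X_{\alpha,\xi}$ be the periodic function of mean zero whose third derivative is this measure minus $1$. For a function $w$, and for $y\in\mathbb R$, $z>0$, put
$$\mathcal E_w=\big\langle w(y+zX_{\alpha,\xi})\big\rangle+6b\,z^{-1/3}-7b.$$
The standard patterns are those with $\alpha=\xi=0$. Write $v=(y,z-1,\alpha,\xi)$.

At $\omega=\pi l$, the pattern has Fourier coefficient $\cos\omega\xi-i\alpha\sin\omega\xi$ for even $l$, and $\alpha\cos\omega\xi-i\sin\omega\xi$ for odd $l$. The sums of $(\pi l)^{-6}$ and $(\pi l)^{-4}$ over odd $l$ are $1/480$ and $1/48$. For $w(x)=x^2$ we therefore get $\mathcal E_w=\mathcal Q(v)+O(|v|^3)$, where
$$\mathcal Q=y^2+\frac{7b}3(z-1)^2+\frac{\alpha^2}{480}+\frac{7\xi^2}{360}.$$

On $[0,1]$ we have $X_{0,0}=-t(t-\frac12)(t-1)/6$. Its minimum $q_0=-1/(72\sqrt3)$ is nondegenerate, and is attained at $t=\frac12-\frac1{2\sqrt3}$. To first order, $X_{\alpha,\xi}-X_{0,0}=\alpha Y-\xi Y'$, where $Y=t(t-1)/4$ on $[0,1]$ and $Y(t+1)=-Y(t)$. The two trough values of $y+zX_{\alpha,\xi}$ are thus $q_0+u_1\pm u_2+O(|v|^2)$, with
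$$u_1=y+q_0(z-1),\qquad u_2=-\frac\alpha{24}+\frac\xi{4\sqrt3}.$$
We have $1+3q_0^2/(7b)=\frac{11}6$ and $\frac{480}{576}+\frac{360}{7\cdot48}=\frac{40}{21}$. So the minimum of $\mathcal Q$ for given $u_1,u_2$ is
$$\frac6{11}u_1^2+\frac{21}{40}u_2^2.\tag{6.1}$$
The second coefficient is smaller than the first.

*Step 2: two equally good troughs.* For small $\delta\ge0$, let $q_\delta=q_0-\delta$ and
$$w_\delta(x)=x^2-(q_\delta-x)_+^2-p\sqrt\delta\,(q_\delta-x)_+.$$
This function is linear and decreasing below $q_\delta$, and convex above it. For $\delta>0$ it has a concave corner at $q_\delta$.

Suppose that $v=O(\delta)$, and write the trough values as $q_0-\delta\eta_\pm$. By nondegeneracy of the minimum, the mean of $(q_\delta-y-zX_{\alpha,\xi})_+$ is a fixed positive multiple of $\delta^{3/2}\sum_\pm(\eta_\pm-1)_+^{3/2}$, up to $o(\delta^{3/2})$. The mean of its square is $O(\delta^{5/2})$. We can therefore choose the constant $p>0$ so that
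$$\mathcal E_{w_\delta}=\mathcal Q(v)-\frac{48}{11}\,\delta^2\sum_\pm\Big(\frac{(\eta_\pm-1)_+}3\Big)^{3/2}+o(\delta^2).\tag{6.2}$$

Take the minimizer of $\mathcal Q$ with $u_1=-2\delta$ and $u_2=2\delta$. Then $\eta_\pm$ tend to $0$ and $4$, and
$$\delta^{-2}\mathcal E_{w_\delta}\to\frac{24}{11}+\frac{21}{10}-\frac{48}{11}=-\frac9{110}.$$
For a standard pattern, $\eta_+=\eta_-=\eta$. The inequality of the arithmetic and geometric means gives $\eta^2\ge16((\eta-1)_+/3)^{3/2}$. By (6.1) and (6.2), standard patterns with $v=O(\delta)$ therefore satisfy $\mathcal E_{w_\delta}\ge-o(\delta^2)$.

We must check that the best standard pattern has $v=O(\delta)$. The uniform bound $w_\delta\ge\kappa|x|-K$ confines the minimizers to a fixed compact subset of $\mathbb R\times(0,\infty)$. The function $\mathcal E_{w_0}$ is convex in $(y,z)$, and equals $\mathcal Q+O(|v|^{5/2})$ near $(0,1)$. Hence $(0,1)$ is its only minimizer, and the minimizers of $\mathcal E_{w_\delta}$ converge to it. Since $\mathcal E_{w_\delta}=0$ at $v=0$, these minimizers satisfy
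$$0\ge\kappa|v|^2-K|v|^{5/2}-K\sqrt\delta\,|v|^{3/2},$$
which gives $v=O(\delta)$.

Fix a small $\delta$. Let $w$ be $w_\delta$, continued along its tangent beyond a large value of $x$. It is Lipschitz, it keeps the lower bound $\kappa|x|-K$, and the minimum over standard patterns is unchanged. There is then a number $e_0$ with
$$\mathcal E_w(\text{alternating pattern})<e_0<\inf_{\text{standard}}\mathcal E_w.\tag{6.3}$$

*Step 3: return to the given pharmacokinetics.* For a small time scale $\tau_s$, let $\varepsilon=\beta\tau_s^3$. To each cyclic regimen assign the number
$$\widetilde{\mathcal E}=\big\langle w((C-1)/\varepsilon)\big\rangle+6b\,\tau_s/\tau-7b.$$
Write $\bar c=1+\varepsilon y$ and $\tau=\tau_sz^{1/3}$. Since $H(i\omega)\sim\beta(i\omega)^{-3}$, comparison of Fourier series gives $(C-1)/\varepsilon\to y+zX_{\alpha,\xi}$ as $\tau_s\to0$. The convergence is uniform in time and for $(y,z)$ in compact sets. Thus $\widetilde{\mathcal E}\to\mathcal E_w$ uniformly on such sets.

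For a standard regimen, an upper bound on $\widetilde{\mathcal E}$ keeps $z$ away from $0$ and gives $\langle|C-1|\rangle=O(\varepsilon)$. The latter bounds $y$. It also bounds the modulus of the first Fourier coefficient of $C$, which by (P) is
$$\bar c\,|H(2\pi i/\tau)|\ge\kappa\min(1,\tau^3).$$
So $z$ is bounded above as well. Consequently, for a sufficiently small $\tau_s$, (6.3) holds with $\widetilde{\mathcal E}$ in place of $\mathcal E_w$.

*Step 4: the kill curve.* With $\theta=\varepsilon/(2\operatorname{Lip}w)$, define
$$k(c)=c+\theta\Big[w\Big(-\frac1\varepsilon\Big)-w\Big(\frac{c-1}\varepsilon\Big)\Big],\qquad r=\theta\Big[w\Big(-\frac1\varepsilon\Big)-7b-e_0\Big],$$
and $K_0=6b\theta\tau_s$. Then $k(0)=0$, $k'$ is positive and unimodal, and $r>0$ if $\tau_s$ is small enough. Every cyclic regimen satisfies
$$D+NK_0-\Lambda[m]=\theta T\,(\widetilde{\mathcal E}-e_0).$$
So both required inequalities hold, with a uniform margin per unit time.

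Make $k$ constant beyond a level exceeding the peak of the alternating regimen. This can only lower the kill of the standard regimens. Now $k'$ is nonnegative, integrable and unimodal. Approximate it in $L^1$ by a smooth positive function whose derivative is positive before one point and negative after it. The resulting change in $k$ is uniformly small, so both inequalities persist. Finally, $\Lambda[m]>0$ implies $k_{max}>r$, and (A1)–(A3) hold. ∎

## 7 Discussion

We have shown that the usual form of a prescription can be derived from an optimization in which the size and time of every dose are free. For the one-compartment oral model and a large target, the optimum has a loading dose, a fixed trough, and exactly equal maintenance doses and intervals. For general compartmental models satisfying (P), the standard regimen is optimal when dosing is frequent and the mean concentration exceeds $c_\dagger$. In these settings, a substantial advantage of an uneven schedule over a long course must come from a mechanism outside the model.

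Several limitations remain.

(1) *The frequency threshold.* We have not computed $\tau_0$, so Theorem 1 does not certify any particular clinical interval. Theorem 3 has no such restriction, but it concerns only the model (5.1).

(2) *End effects.* For general models, Theorem 2 determines the least cumulative dose only up to the constant $a_0$. In a short course this can exceed the price of intermittency. The best arrangement of the first and last few doses is then a separate problem.

(3) *Hill curves.* The kill curve of Theorem 4 is specially constructed. We do not know whether alternation can beat all standard regimens for a Hill function.

(4) *Microbial dynamics.* As in Katriel (2023), the population is homogeneous and has a constant growth rate. An immune response, persister cells or resistant strains make the value of a dose depend on the state of the infection, and may favour uneven schedules.
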